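# Bias-Robust Bayesian Optimization against Delayed Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernelized bandit optimization in which an adversary adds a bias to every observation. The bias sequence lies in a symmetric convex set containing the unit cube, and the adversary sees the learner's actions with a delay $\tau$. Kirschner and Krause (2021) reduce two instances of this problem to dueling bandits. We determine the best possible accuracy of such a reduction, up to logarithmic factors, for *every* set and *every* delay. A Gaussian autoregression with lags at least $\tau$ is always a near-optimal adversary. In particular, an oblivious adversary can do essentially no better than add independent Gaussian noise. For the RBF kernel, this determines the minimax regret of every stationary bias class up to logarithms. The delay is immaterial under the two previously studied assumptions, whereas under a moving-average constraint it can move the minimax regret from $n$ to $n^{3/4}$.

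## 1 Introduction

The usual guarantees for Bayesian optimization (Srinivas et al., 2010) require evaluations without systematic error. Kirschner and Krause (2021) instead allow the feedback

$$y_t=f(x_t)+b_t+\zeta_t, \tag{1}$$

where $\zeta_t$ is noise and $b_t$ is chosen by an adversary who does not see the current action $x_t$. They treat two cases. If $|b_t|\le C_{\max}$, one randomized evaluation gives a noisy comparison, or *duel*, of two actions. If only $|b_t-b_{t-1}|\le D_{\max}$, but the adversary sees the history one round late, then two evaluations in random order do the same. When the bias dominates, their regret bounds are of order $C_{\max}\gamma_n\sqrt n$ and $D_{\max}\gamma_n\sqrt n$, where $\gamma_n$ is the information gain.

The second result accepts a larger set of biases in exchange for a slower adversary. We ask how far this exchange can be taken. Given a set of admissible bias sequences and a delay, what replaces $C_{\max}$ and $D_{\max}$, and what is the best $m$-point reduction?

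**Contributions.** We define an effective sample size $N$ by a convex program that depends on the set and the delay. The optimal error of a duel is $N^{-1/2}$, up to logarithms, whenever $N\ge1$ (Theorem 1). The lower bound comes from an autoregressive adversary. Most of the work goes into showing that no other adversary is substantially stronger, which we do by turning the optimality conditions of the program into a sampling scheme. We then derive upper and lower regret bounds for every kernel (Theorem 2). They match for all stationary classes when $\gamma_n$ is polylogarithmic. For classes defined by a linear filter we obtain a closed formula (Corollary 2).

### 1.1 Motivating Examples

**Automatic Calibration.** A controller may keep the average offset of an instrument over $\ell$ rounds below $C_{\max}$ without controlling individual offsets or their increments. Neither existing guarantee applies. We show that this bias is equivalent to noise of size $C_{\max}\ell/\sqrt{\min(\tau,\ell)}$.

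**Smooth Drift.** A drift may have bounded differences of order $\ell$ but unbounded increments. Its equivalent noise level decreases with every additional round of delay until $\tau=\ell+1$.

### 1.2 Related Work

Linear bandits with an action-independent shift were studied by Krishnamurthy et al. (2018). For fixed finite action sets, Kim et al. (2025) obtain the optimal dependence on the dimension, and Kim (2026) treats best-arm identification. Zierahn et al. (2026) prove matching identification bounds in terms of the range of the shift, using independent random shifts for the lower bound. All these works assume a bounded shift and an adversary without extra delay. Square-root dependence on the kernel's complexity is known for stochastic, dueling and adversarial kernel bandits (Camilleri et al., 2021; Kayal et al., 2025; Zhang et al., 2026). What is new here is the dependence on the bias class and the delay.

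Randomized inputs were used against arbitrary noise by Goldenshluger and Polyak (1993). Closest to our oblivious case is Kallus (2018), who optimizes the design against a norm ball of baselines for the difference-in-means estimator. We optimize over all adaptive designs and all estimators. Taking signs of correlated Gaussians is the rounding of Goemans and Williamson (1995).

Several proof ideas are borrowed. Lemma 2 adapts the $\ell$-position argument of Figiel and Tomczak-Jaegermann (1979). A related program appears in vector balancing (Dadush et al., 2018). Lemma 4 uses a tempered posterior (Zhang, 2006) and adds noise for stability, as in adaptive data analysis (Dwork et al., 2015). Section 4 combines elimination by experimental design (Camilleri et al., 2021) with multilevel Monte Carlo (Giles, 2008).

## 2 Setting

The action set $\mathcal X$ is finite, with at least two elements. The kernel satisfies $k(x,x)\le1$, and $f$ lies in the unit ball of its RKHS, so $|f|\le1$. The noise variables in (1) are independent, centered and 1-sub-Gaussian, and are independent of both players' randomization. The lower bounds hold for any such noise, including none.

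An adversary has *delay* $\tau\in\{1,2,\dots,\infty\}$ if $b_t$ is a function of $f$, private randomness and $(x_s,y_s)_{s\le t-\tau}$. Kirschner and Krause use $\tau=1$ and $\tau=2$. The oblivious adversary has $\tau=\infty$.

A *bias class* for $m$ rounds is a closed, convex, symmetric set $\mathcal B\subset\mathbb R^m$ containing $[-1,1]^m$. It may be unbounded. The cube condition says that the bias is allowed to be at least as large as the signal. An adversary is *admissible* if it has delay $\tau$ and always produces a sequence in $\mathcal B$. The learner knows $\mathcal B$ and $\tau$.

We write $\|b\|_{\mathcal B}=\inf\{r>0:b\in r\mathcal B\}$ and use $|\cdot|$ for the Euclidean norm. Throughout, $g$ is a standard Gaussian vector, and $c,C$ are positive universal constants.

**Effective Sample Size.** Let $\mathcal L_\tau$ consist of the $m\times m$ matrices with $L_{ts}=0$ unless $s=t$ or $s\le t-\tau$. This set is closed under products and inverses. Call $L\in\mathcal L_\tau$ *feasible* if its diagonal is positive and $\mathbb E\|Lg\|_{\mathcal B}^2\le1$. Define

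$$N=N_\tau(\mathcal B)=\inf_{L\text{ feasible}}\ \sum_{t=1}^m L_{tt}^{-2}. \tag{2}$$

For $\tau=\infty$ the matrix is diagonal, and $N$ is the least total precision of independent Gaussian noise that fits in $\mathcal B$. Multiples of the identity give $N\le m\,\mathbb E\|g\|_\infty^2\le m^2$.

## 3 Reduction to Dueling Bandits

A duel of length $m$ plays $x^1$ or $x^2$ in each of $m$ rounds and then estimates $f(x^1)-f(x^2)$. In this section we assume only that $|f|\le1$.

**Theorem 1.** *Fix any bias class and any delay.*

*(a) For every duel, possibly adaptive, there are a function $f$ and an admissible adversary for which the error is at least $1/(100\sqrt{1+N})$ with probability at least $1/3$.*

*(b) For $\delta\le1/2$, there is a duel whose error is at most $C\log^6(4m/\delta)/\sqrt N$ with probability at least $1-\delta$, for every $f$ and every admissible adversary.*

We use the following standard results, where $\operatorname{width}(K)=\mathbb E\sup_{x\in K}\langle x,g\rangle$.

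- *Pisier's inequality* (Pisier, 1989, Chapter 2). If $E$ is a normed space of dimension at most $m$ and $\Phi:\mathbb R^m\to E$, then
$$\mathbb E\Big\|\sum_s g_s\,\mathbb E[g_s\Phi(g)]\Big\|_E^2\le C\log^2(2m)\,\mathbb E\|\Phi(g)\|_E^2.$$
- *Sudakov's inequality and Gaussian comparison* (Vershynin, 2018, Chapter 7). A set $K$ can be covered by at most $\exp(C\operatorname{width}(K)^2/r^2)$ balls of radius $r$. Also, $\operatorname{width}(UK)\le\|U\|_{\rm op}\operatorname{width}(K)$.
- *Gaussian concentration.* A $\nu$-Lipschitz function of $g$ falls $x$ below its mean with probability at most $e^{-x^2/2\nu^2}$.

**Autoregressive Adversary.** The adversary treats the signal from sufficiently old actions as part of its own past noise. The learner then gains information only through the innovations.

**Lemma 1.** *Fix a learner, a feasible $L$, and a $[0,1]$-valued function $Z$ of the learner's actions and output. Let $\mathbb E_0$ refer to the feedback $y=Lg/20+\zeta$. For every $f$ with $|f|\le1/2$ and every $a\in\mathbb R$, some admissible adversary ensures*

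$$\mathbb EZ\ge\mathbb E_0Z-0.01-10\Big(\sum_t L_{tt}^{-2}\,\mathbb E_0(f(x_t)-a)^2\Big)^{1/2}.$$

*Proof.* Let $D$ be the diagonal part of $L$ and put $B=I-DL^{-1}$. Then $B_{ts}=0$ unless $s\le t-\tau$. Ignoring the constraint $\mathcal B$ for the moment, let

$$b_t=-a+\frac{L_{tt}g_t}{20}+\sum_{s\le t-\tau}B_{ts}u_s,\qquad u_s=f(x_s)+b_s.$$

For $f=0$ and $a=0$ this gives $u=Lg/20$. By Markov's inequality, the event $\mathcal E=\{\|u\|_{\mathcal B}\le1/2\}$ has $\mathbb P_0(\mathcal E)\ge0.99$.

Given the noise, the learner's seed and $u_1,\dots,u_{t-1}$, the variable $u_t$ is Gaussian with variance $L_{tt}^2/400$ in both experiments. The means differ by $f(x_t)-a$. The relative entropy of $\mathbb P_0$ with respect to the new law is therefore $200\sum_tL_{tt}^{-2}\mathbb E_0(f(x_t)-a)^2$. Pinsker's inequality gives the claimed bound for $\mathbb E[Z1_{\mathcal E}]$.

To become admissible, the adversary follows this rule as long as $(b_1,\dots,b_t)$ extends to an element of $\mathcal B$. At the first failure it switches to the extension of $(b_1,\dots,b_{t-1})$ of least Euclidean norm. This respects the delay. On $\mathcal E$ it never switches, since $\|b\|_{\mathcal B}\le\|u\|_{\mathcal B}+\|f\|_\infty\le1$. ∎

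**Optimality Conditions.** From now on let $N>0$ and $\Lambda=\log(4m/\delta)$. The best autoregression comes with a banded dual certificate.

**Lemma 2.** *There are a feasible $L$ with $\sum_tL_{tt}^{-2}\le2N$ and a symmetric matrix $W\succeq0$ of trace one such that*

$$W_{ts}=0\ \text{ for }|t-s|\ge\tau,\qquad NW_{tt}\le L_{tt}^{-2},\qquad \operatorname{width}(WL^{-1}\mathcal B)\le C\Lambda.$$

*Proof.* Call $t$ *free* if there is a vector $v$ supported on $\{t\}\cup[t+\tau,m]$ with $v_t=1$ and $\|v\|_{\mathcal B}=0$. Let $\mathcal T$ be the set of the other indices. Replacing a free column by a large multiple of $v$ preserves feasibility, by Jensen's inequality, and makes its term in (2) arbitrarily small. Hence $N=\inf\sum_{t\in\mathcal T}L_{tt}^{-2}$.

This infimum is attained. Its objective and constraint depend on the columns only modulo vectors of seminorm zero, and every feasible column has seminorm at most one. A minimizing sequence thus has a convergent subsequence in the quotient, with $L_{tt}$ bounded away from zero for $t\in\mathcal T$.

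Choose a minimizer whose free diagonal entries are large enough that $\sum_tL_{tt}^{-2}\le2N$. By scaling, $\mathbb E\|Lg\|_{\mathcal B}^2=1$, and $L$ minimizes

$$\mathbb E\|Lg\|_{\mathcal B}^2\cdot\sum_{t\in\mathcal T}L_{tt}^{-2} \tag{3}$$

over all matrices in $\mathcal L_\tau$ with positive diagonal.

The convex function $\varphi(x)=\|Lx\|_{\mathcal B}^2/2$ is differentiable almost everywhere, with a gradient of linear growth. Put $W=\mathbb E[\nabla\varphi(g)g^\top]$. This is the Hessian at zero of the smooth convex function $x\mapsto\mathbb E\varphi(x+g)$, so it is symmetric and positive semidefinite.

For $Z\in\mathcal L_\tau$, differentiating (3) along $L(I+\eta Z)$ at $\eta=0$ gives

$$N\sum_{t,s}W_{ts}Z_{ts}=\sum_{t\in\mathcal T}Z_{tt}L_{tt}^{-2}.$$

Thus $W_{ts}=0$ for $s\le t-\tau$, and by symmetry whenever $|t-s|\ge\tau$. Also $NW_{tt}=L_{tt}^{-2}1\{t\in\mathcal T\}$, which gives $\operatorname{tr}W=1$.

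Finally, let $\|u\|_E=\sup_{x\in L^{-1}\mathcal B}\langle x,u\rangle$ on the subspace where this is finite. We have $\|\nabla\varphi(g)\|_E\le\|Lg\|_{\mathcal B}$. Pisier's inequality for $\Phi=\nabla\varphi$ yields $\operatorname{width}(WL^{-1}\mathcal B)=\mathbb E\|Wg\|_E\le C\Lambda$. ∎

**A Filter with Limited Lookahead.** Next we turn $W$ into a linear filter that looks fewer than $\tau$ rounds ahead. It shrinks the bias class while retaining enough signal.

**Lemma 3.** *There are a number $\kappa>0$ and a matrix $A$ with $A_{rt}=0$ for $t\ge r+\tau$, such that the upper triangular part $G$ of $A$, including the diagonal, satisfies*

$$\max_{s\in[-1,1]^m}|Gs|\le\nu:=C_0\Lambda\sqrt N,\qquad \mu:=\sum_t|Ge_t|\ge\frac{c\sqrt{N\kappa}}{\Lambda},$$

*and $\operatorname{width}(A\mathcal B)\le C\kappa\Lambda$. Here $C_0$ is universal.*

*Proof.* For $\beta>0$, let $U$ be the inverse Cholesky factor of $W^2+\beta^2I$. Thus $U$ is lower triangular and $U(W^2+\beta^2I)U^\top=I$. Put $F=UW$. Then $\|F\|_{\rm op}\le1$, $\|U\|_{\rm op}\le1/\beta$, and $F_{rt}=0$ for $t\ge r+\tau$. We look for a value of $\beta$ at which the quantities $q_t(\beta)=\sum_{r\le t}F_{rt}^2$ are large.

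Let $Q_t$ be the positive semidefinite square root of the leading $t\times t$ block of $W^2$, and let $\alpha_t=(Q_t)_{tt}$. Let $w_t$ hold the first $t$ entries of $We_t$. Since $w_tw_t^\top\preceq Q_t^2$, the vector $w_t$ lies in the range of $Q_t$. Triangularity gives $q_t(\beta)=w_t^\top(Q_t^2+\beta^2I)^{-1}w_t$. When $W_{tt}>0$, Cauchy–Schwarz implies

$$\int_0^\infty q_t(\beta)\,d\beta=\frac\pi2\,w_t^\top Q_t^{\dagger}w_t\ge\frac{W_{tt}^2}{\alpha_t}. \tag{4}$$

The $\alpha_t$ are controlled by a telescoping sum. If $\Pi$ is the projection that zeroes coordinate $t$, then $\operatorname{tr}Q_{t-1}$ is the nuclear norm of $Q_t\Pi$. Therefore

$$\operatorname{tr}Q_{t-1}\le\|Q_t^{1/2}\|_{\rm F}\|Q_t^{1/2}\Pi\|_{\rm F}=\sqrt{\operatorname{tr}Q_t\,(\operatorname{tr}Q_t-\alpha_t)}\le\operatorname{tr}Q_t-\frac{\alpha_t}2.$$

As $Q_m=W$, we get $\sum_t\alpha_t\le2$.

Set $S(\beta)=\sum_t\sqrt{\beta W_{tt}q_t(\beta)}$. Each $q_t$ is nonincreasing, so $\sum_{\beta\in2^{\mathbb Z}}\beta q_t(\beta)$ is at least the integral in (4). Subadditivity of the square root and Hölder's inequality give

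$$\sum_{\beta\in2^{\mathbb Z}}S(\beta)\ge\sum_{t:W_{tt}>0}\frac{W_{tt}^{3/2}}{\alpha_t^{1/2}}\ge\frac{(\operatorname{tr}W)^{3/2}}{(\sum_t\alpha_t)^{1/2}}\ge\frac1{\sqrt2}.$$

On the other hand, $S(\beta)^2\le\beta\|F\|_{\rm F}^2\le\min(\beta m,1/\beta)$. The terms outside a suitable interval $[c/m,C]$ therefore sum to at most $1/2$. Hence some $\beta$ has $S(\beta)\ge c/\Lambda$. Fix this value, and put $\kappa=1/\beta$ and $A=FL^{-1}$.

Let $D$ be the diagonal part of $L$. The matrix $L^{-1}-D^{-1}$ has only lags of at least $\tau$, so $F(L^{-1}-D^{-1})$ is strictly lower triangular. Thus $A$ has the required zeros, and $G=F^+D^{-1}$, where $F^+$ is the upper triangular part of $F$. It follows that

$$\mu=\sum_t\sqrt{q_t(\beta)}/L_{tt}\ge\sqrt{N\kappa}\,S(\beta).$$

Recursive bisection writes $F^+$ as its diagonal plus $\lceil\log_2m\rceil$ matrices, each made of submatrices of $F$ with disjoint rows and columns. So $\|F^+\|_{\rm op}\le C\Lambda$. Together with $|D^{-1}s|^2\le2N$, this bounds $|Gs|$. The width bound follows from $A=UWL^{-1}$ and Lemma 2. ∎

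**The $m$-Point Reduction.** The learner draws $\xi\sim\mathcal N(0,I_m)$ and sets

$$s=\operatorname{sign}(G^\top\xi), \tag{5}$$

with $\operatorname{sign}(0)=1$. It plays $x^1$ when $s_t=1$ and $x^2$ otherwise.

The choice $A=I$ in (5) gives the sampling rule of the one-point reduction. Rows $e_{2i-1}-e_{2i}$ alternating with zero rows give that of the two-point reduction. The latter matrix meets the lookahead condition exactly when $\tau\ge2$.

We first estimate a small signal. For a large universal constant $C_1$, let

$$\varepsilon=C_1\Lambda^5/\sqrt N,\qquad P=\varepsilon\nu,\qquad h=C_2\kappa/(C_1\Lambda^5).$$

By Lemma 3 and Sudakov's inequality, $C_2$ can be fixed independently of $C_1$ so that $2A\mathcal B/P$ has a $\sqrt h$-net $\mathcal U$ with $|\mathcal U|\le e^h$.

Given data $y$, compute $z=Ay/P$ and $\tilde z=z+g$, using a fresh Gaussian vector $g$. Let $\hat z_r$ be a median of $u_r$ when $u\in\mathcal U$ has probability proportional to $\exp(-\frac14\sum_{i<r}(u_i-\tilde z_i)^2)$. With $\psi$ denoting clipping to $[-2,2]$, output

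$$\hat\eta=\frac{P}{\langle\xi,Gs\rangle}\sum_r\xi_r\,\psi(z_r-\hat z_r). \tag{6}$$

**Lemma 4.** *Suppose $\varepsilon\le1$ and $y=\eta s+b$ for a fixed $|\eta|\le\varepsilon$. Suppose that always $b\in\mathcal B$, and that $b_t$ is a function of $(s_i)_{i\le t-\tau}$. Then $|\hat\eta-\eta|\le\varepsilon/4$ with probability at least $1-e^{-2\Lambda}$.*

*Proof.* Write $z=z^0+v$, where $v=\eta Gs/P$ has $|v|\le1$ and $z^0=(Ab+\eta(A-G)s)/P$. The sign $s_t$ depends only on $\xi_1,\dots,\xi_t$. The entry $(Ab)_r$ involves only $b_t$ with $t<r+\tau$, and these depend only on $s_1,\dots,s_{r-1}$. Hence $z_r^0$ is a function of $\xi_1,\dots,\xi_{r-1}$.

*Signal.* Since $s\in\mathcal B$ and $A-G$ is strictly lower triangular,

$$\sqrt{2/\pi}\,\mu=\mathbb E\langle\xi,Gs\rangle=\mathbb E\langle\xi,As\rangle\le\operatorname{width}(A\mathcal B).$$

Lemma 3 and $\varepsilon\le1$ now give $\kappa\ge cN/\Lambda^4\ge cC_1^2\Lambda^6$. For large $C_1$, this implies $h\ge6\Lambda$ and $\mu/\nu\ge c\sqrt\kappa/\Lambda^2\ge cC_1\Lambda$. The function $\langle\xi,Gs\rangle=\|G^\top\xi\|_1$ is $\nu$-Lipschitz. It is therefore at least $\mu/2$, except with probability $e^{-6\Lambda}$.

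*Change of measure.* Consider a modified experiment in which the medians are computed from $z^0+g$ instead of $z+g$. Given $\xi$, the likelihood ratio between these two vectors has second moment $e^{|v|^2}\le e$. By Cauchy–Schwarz, an event of probability $p$ in the modified experiment has probability at most $\sqrt{ep}$ in the real one. We work in the modified experiment, where $\chi_r=z_r^0-\hat z_r$ is a function of $g$ and $\xi_1,\dots,\xi_{r-1}$.

*Prediction error.* Condition on $\xi$, and define

$$Z_r=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\exp\sum_{i\le r}\Big(-\frac{(u_i-z_i^0)^2}4+\frac{(u_i-z_i^0)g_i}2\Big).$$

Then $\mathbb E[Z_r\mid g_1,\dots,g_{r-1}]=(1-a_r)Z_{r-1}$, where $a_r$ is the mean of $1-e^{-(u_r-z_r^0)^2/8}$ under the weights defining $\hat z_r$. At least half of this weight has $|u_r-z_r^0|\ge|\chi_r|$, so $a_r\ge\psi(\chi_r)^2/32$.

The process $Z_r\exp(\sum_{i\le r}a_i)$ is a supermartingale. Thus $\sum_ra_r\le h-\log Z_m$, except with probability $e^{-h}$. Since $y\in2\mathcal B$, some $u\in\mathcal U$ has $|u-z^0|\le\sqrt h+1\le2\sqrt h$. Keeping only its term and using a Gaussian tail bound gives $-\log Z_m\le(2+\sqrt2)h$, except with probability $e^{-h}$. Outside these two events,

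$$\sum_r\psi(\chi_r)^2\le160h. \tag{7}$$

*Estimation error.* If $|\chi_r|\le1$, then $\psi(\chi_r+v_r)=\psi(\chi_r)+v_r$. Otherwise the two sides differ by at most $|v_r|$. Consequently,

$$\Big|\sum_r\xi_r\psi(z_r-\hat z_r)-\langle\xi,v\rangle\Big|\le\Big|\sum_r\xi_r\psi(\chi_r)\Big|+\Big(\sum_{r:|\chi_r|>1}\xi_r^2\Big)^{1/2}. \tag{8}$$

Now condition on $g$ instead of $\xi$. The sequence $\chi_r$ is predictable, so both

$$\exp\sum_r\Big(\lambda\xi_r\psi(\chi_r)-\frac{\lambda^2\psi(\chi_r)^2}2\Big)\quad\text{and}\quad\exp\sum_{r:|\chi_r|>1}\Big(\frac{\xi_r^2}4-\frac12\Big)$$

have expectation at most one. Apply Markov's inequality with $\lambda=\pm\sqrt{\Lambda/h}$, and note that (7) allows at most $160h$ indices with $|\chi_r|>1$. The right side of (8) is then at most $C\sqrt{h\Lambda}$, outside a further event of probability $3e^{-6\Lambda}$.

Since $\langle\xi,v\rangle=\eta\langle\xi,Gs\rangle/P$, we conclude that

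$$|\hat\eta-\eta|\le\frac{C\varepsilon\nu\sqrt{h\Lambda}}\mu\le C\varepsilon\Lambda^2\sqrt{\frac{h\Lambda}\kappa}=C\varepsilon\sqrt{\frac{C_2}{C_1}}\le\frac\varepsilon4.$$

The failure probability is at most $6e^{-6\Lambda}$ in the modified experiment, and hence at most $\sqrt{6e}\,e^{-3\Lambda}\le e^{-2\Lambda}$ in the real one. ∎

*Proof of Theorem 1.* For (a), take a feasible $L$ with $\sum_tL_{tt}^{-2}\le1+N$. Let $f(x^1)=-f(x^2)=\pm1/(200\sqrt{1+N})$. For one choice of sign, the product of the estimate and the true difference is nonpositive with $\mathbb P_0$-probability at least $1/2$. By Lemma 1 with $a=0$, an admissible adversary keeps this probability above $1/3$.

For (b), write $y=\theta s+b'$ with $\theta=(f(x^1)-f(x^2))/2$. The vector $b'$ collects the bias, the noise and the average of the two function values. With probability $1-\delta/2$ we have $\|\zeta\|_\infty\le\sqrt{2\Lambda}$. Condition on such a noise vector and on the adversary's seed. Then $b'_t$ is a function of $(s_i)_{i\le t-\tau}$, and $\|b'\|_{\mathcal B}\le R:=2+\sqrt{2\Lambda}$.

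Start from $\theta_0=0$. While $2^{-j}\ge R\varepsilon$, apply (6) to the data $2^j\varepsilon(y-\theta_js)$, whose bias lies in $\mathcal B$. Let $\theta_{j+1}$ be the point of $2^{-j-1}\mathbb Z$ nearest to $\theta_j+\hat\eta/(2^j\varepsilon)$. If $|\theta_j-\theta|\le2^{-j}$ and the conclusion of Lemma 4 holds, then $|\theta_{j+1}-\theta|\le2^{-j-1}$.

The steps reuse the data, so we take a union bound. At step $j$, at most three points of $2^{-j}\mathbb Z$ lie within $2^{-j}$ of $\theta$. There are at most $m$ steps, because $2^j\le\sqrt N\le m$. Lemma 4 holds for all these fixed choices except with probability $3me^{-2\Lambda}\le\delta/2$. Twice the last iterate has error at most $2R\varepsilon\le C\Lambda^6/\sqrt N$. This also covers $R\varepsilon>1$, when no step is taken. ∎

## 4 Phased Elimination

We now consider the regret $R_n=\sum_{t\le n}(\max f-f(x_t))$. Let $R_n^*$ be its minimax expected value.

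A *stationary class* is a sequence of bias classes $\mathcal B_m\subset\mathbb R^m$ such that deleting either the first or the last coordinate maps $\mathcal B_{m+1}$ onto $\mathcal B_m$. Put

$$N_m=N_\tau(\mathcal B_m),\qquad H_n=\max_{m\le n}\frac m{\sqrt{1+N_m}}.$$

By Jensen's inequality, the two diagonal blocks of a feasible matrix are feasible. Hence $N_{m+m'}\ge N_m+N_{m'}$.

**Effective Dimension.** Identify a pair of actions with the *difference* $v=k(x,\cdot)-k(x',\cdot)$. For a distribution $\pi$ on differences and $M\ge0$, let $\Sigma_\pi=\mathbb E_\pi[v\otimes v]$ and $V_\pi=I+M\Sigma_\pi$. Define

$$\omega(M)^2=\max_\pi\operatorname{tr}(\Sigma_\pi V_\pi^{-1}),\qquad d_M=M\omega(M)^2.$$

The function $\omega$ is continuous and nonincreasing, and the effective dimension $d_M$ is nondecreasing. Also $\omega(0)=\max_v\|v\|\le2$. Let $\gamma_n$ be the largest value of $\log\det(I+\sum_{i\le n}v_i\otimes v_i)$. The following facts are standard in optimal design.

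**Lemma 5.** *Let $M>0$.*

*(a) Every $\pi$ satisfies $\max_v\|v\|_{V_\pi^{-1}}^2\ge\omega(M)^2/2$.*

*(b) For every nonempty $\mathcal A\subset\mathcal X$, some $\pi$ on the differences of $\mathcal A$ satisfies $\|v\|_{V_\pi^{-1}}\le\omega(M)$ for all these differences.*

*(c) $d_n\le6\gamma_n$.*

*Proof.* For (a), let $\pi'$ attain $\omega(M)$ and put $\Sigma=\Sigma_\pi+\Sigma_{\pi'}$. Twice the maximum is at least $\operatorname{tr}(\Sigma V_\pi^{-1})\ge\operatorname{tr}(\Sigma(I+M\Sigma)^{-1})\ge\omega(M)^2$.

For (b), maximize $\log\det V_\pi$. The first-order condition is $\|v\|_{V_\pi^{-1}}^2\le\operatorname{tr}(\Sigma_\pi V_\pi^{-1})$.

For (c), choose $v_i$ greedily to maximize its squared norm with respect to $(I+\sum_{j<i}v_j\otimes v_j)^{-1}$. These maxima are nonincreasing. They sum to at most $3\gamma_n$, since $x\le3\log(1+x)$ on $[0,4]$. Apply (a) to the empirical distribution of $v_1,\dots,v_n$. ∎

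**Gap Estimate.** Our duels are accurate but need not be unbiased. Subsampling prevents their errors from adding up.

Suppose that $f$ varies by at most $\Delta$ on a set $\mathcal A$, where $\Delta\ge8\omega(M)$. Let $J$ be the least positive integer with $(2J+2)2^{-J}\sqrt{1+d_M}\le1/16$. Draw $4^J$ independent differences $u_i$ from the distribution $\pi$ of Lemma 5(b). Let $S_0$ be their index set and put $Y_{i0}=0$.

For $j=1,\dots,J$ in turn, draw a uniformly random quarter $S_j$ of $S_{j-1}$. For each $i\in S_j$, obtain an estimate $Y_{ij}$ of $\langle u_i,f\rangle$ with accuracy $2^{-j}\Delta$. For a difference $v$ of $\mathcal A$, set

$$\hat f(v)=\sum_{j=1}^J\frac1{|S_j|}\sum_{i\in S_j}\lambda_i(Y_{ij}-Y_{i,j-1}),\qquad\lambda_i=M\langle v,V_\pi^{-1}u_i\rangle. \tag{9}$$

**Lemma 6.** *Suppose the answers always have the requested accuracy, with errors that may depend arbitrarily on the past. Then $|\hat f(v)-\langle v,f\rangle|\le\Delta/4$ with probability at least $3/4$.*

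*Proof.* We have $\mathbb E\lambda_i^2\le M\|v\|_{V_\pi^{-1}}^2\le d_M$. The mean $\bar f=\mathbb E[\lambda_i\langle u_i,f\rangle]=\langle v,(I-V_\pi^{-1})f\rangle$ is within $\omega(M)\le\Delta/8$ of $\langle v,f\rangle$.

Put $E_{ij}=Y_{ij}-\langle u_i,f\rangle$, so that $|E_{ij}|\le2^{-j}\Delta$ for all $j\ge0$. Writing $\operatorname{av}_j$ for the average over $i\in S_j$,

$$\hat f(v)=\operatorname{av}_0\lambda_i\langle u_i,f\rangle+\sum_{j=0}^{J-1}(\operatorname{av}_j-\operatorname{av}_{j+1})\lambda_iE_{ij}+\operatorname{av}_J\lambda_iE_{iJ}.$$

Let $\sigma=2^{-J}\Delta\sqrt{d_M}$. The first term is within $\sigma$ of $\bar f$ in $L^2$, and the last has $L^2$ norm at most $\sigma$. The set $S_{j+1}$ is drawn after the errors $E_{ij}$ are fixed. Each middle term therefore has second moment at most $4^{-j}\Delta^2d_M/|S_{j+1}|=4\sigma^2$. In total, $\|\hat f(v)-\bar f\|_{L^2}\le(2J+2)\sigma\le\Delta/16$. Chebyshev's inequality completes the proof. ∎

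**Algorithm.** Start with $\mathcal A=\mathcal X$ and $\Delta=2$. While $\Delta\ge\max(8\omega(M),1/n)$:

1. Repeat the procedure (9) $\lceil C\log(n|\mathcal X|)\rceil$ times. Obtain each $Y_{ij}$ from Theorem 1(b), with $\delta=n^{-2}$, on the shortest fresh block that guarantees the required accuracy.
2. For each pair, take the median of the estimates. Remove $x$ if the estimate of $f(x')-f(x)$ exceeds $\Delta/4$ for some $x'\in\mathcal A$.
3. Halve $\Delta$.

When the loop ends, or a duel does not fit in the remaining time, play any action of $\mathcal A$ until round $n$. If $\mathcal A$ becomes empty, play arbitrarily.

### 4.1 Regret Bounds

**Theorem 2.** *Fix any kernel, stationary class and delay. For $n\ge2$ and $0<M\le n$, let $\Gamma=(1+d_M)\log(n|\mathcal X|)$. Then*

$$\frac{\omega(0)}{800}H_n\le\frac1{400}\max_{m\le n}m\,\omega(N_m)\le R_n^*\le\operatorname{polylog}(n)\,\Gamma H_{\lceil n/\Gamma\rceil}+8n\,\omega(M).$$

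The polylogarithmic factor does not depend on the class, the delay or the kernel. Taking $M=n$, and using Lemma 5(c) and $N_n\le Cn\log n$, gives the following.

**Corollary 1.** *If $\gamma_n$, $\log|\mathcal X|$ and $1/\omega(0)$ are at most polylogarithmic in $n$, then $R_n^*=\tilde\Theta(H_n)$ for every stationary class and every delay.*

This covers the RBF kernel on a regular grid of polynomial size in $[0,1]^d$, for fixed $d$ (Srinivas et al., 2010, Theorem 5).

*Proof of Theorem 2.* For the first inequality, a point mass on a longest difference gives $\omega(x)\ge\omega(0)/(2\sqrt{1+x})$.

For the second, assume $\omega(0)>0$. Fix a learner, $m\le n$, and a matrix $L$ feasible for $\mathcal B_m$. In this part of the proof, set $M=\sum_tL_{tt}^{-2}$. In the reference experiment of Lemma 1, define

$$p(x)=\frac1M\sum_{t\le m}L_{tt}^{-2}\,\mathbb P_0(x_t=x),\qquad\pi=p\otimes p.$$

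Let $v$ maximize $r=\|v\|_{V_\pi^{-1}}$, so that $r\ge\omega(M)/\sqrt2$. The function $f_0=V_\pi^{-1}v/r$ satisfies

$$\|f_0\|^2+2M\operatorname{Var}_p(f_0)=1,\qquad\max f_0-\min f_0=r.$$

For each of $f=\pm f_0/100$, the normalized regret $Z=100R_m/(mr)$ lies in $[0,1]$. The two versions of $Z$ sum to one, so one sign has $\mathbb E_0Z\ge1/2$. Lemma 1 with $a=\mathbb E_pf$ gives $\mathbb EZ\ge0.49-10/\sqrt{20000}>0.41$. Hence $\mathbb ER_m\ge m\omega(M)/400$. By stationarity the adversary can continue admissibly to round $n$. Now let $M\downarrow N_m$.

For the upper bound, at most $n$ duels are completed, so all are accurate except with probability $1/n$. We may therefore analyze a coupled run in which inaccurate or unfinished answers are replaced by exact ones. Lemma 6 applies conditionally to each repetition. By Azuma's inequality and a union bound, all medians are accurate to $\Delta/4$ except with probability $1/n$. By induction, an optimal action stays in $\mathcal A$, and every action in $\mathcal A$ has gap at most $\Delta$.

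Consider one phase. Let $T$ be the least $m\le n$ with $N_m\ge\Delta^{-2}$, or $T=n$ if there is none. By superadditivity, a duel at level $j$ uses at most $\operatorname{polylog}(n)4^jT$ rounds. Each repetition has $4^{J-j}$ such duels, where $J\le C\log n$ and $4^J\le CJ^2(1+d_M)$. With $n'=\lceil n/\Gamma\rceil$, the regret of the phase is thus at most

$$\Delta\min\{n,\operatorname{polylog}(n)\Gamma T\}\le\operatorname{polylog}(n)\,\Gamma\,\Delta\min(n',T).$$

This includes any final rounds left by a duel that does not fit.

Put $m=\min(n',T)-1$. Either $m=0$ or $N_m<\Delta^{-2}$, so $\Delta m\le\sqrt{1+\Delta^2}\,H_{n'}\le3H_{n'}$. Also $\Delta\le2\le3H_1$. Hence $\Delta\min(n',T)\le6H_{n'}$. There are $O(\log n)$ phases, and the rounds after the loop cost at most $8n\omega(M)+1$. ∎

## 5 Examples

Fix a filter $a=(a_0,\dots,a_\ell)$ with $a_0a_\ell\ne0$, and a bound $D_{\max}\ge\|a\|_1$. The constraints $|\sum_ja_jb_{t-j}|\le D_{\max}$ for $\ell<t\le m$ define a stationary class. Its noise level depends only on the first $\tau$ coefficients of the filter:

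$$\rho=D_{\max}\Big/\Big(\sum_{j<\tau}a_j^2\Big)^{1/2}.$$

**Corollary 2.** *For this class, $(m-\ell)/\rho^2\le N_m\le Cm\log(2m)/\rho^2$. For every kernel, with $M=n/\rho^2$ and $\Gamma$ as in Theorem 2,*

$$c\rho\sqrt{nd_M/\log n}\le R_n^*\le\operatorname{polylog}(n)\big(\rho\sqrt{n\Gamma}+\ell\,\Gamma\big).$$

The bounds match up to logarithms in $n$ and $|\mathcal X|$ whenever $d_M\ge1$ and $\ell^2d_M\le\rho^2n$.

*Proof.* Let $L$ be feasible and $t>\ell$. For $j<\min(\tau,\ell+1)$, the coefficient of $g_{t-j}$ in $\sum_ia_i(Lg)_{t-i}$ is $a_jL_{t-j,t-j}$. With probability weights $p_j\propto a_j^2$ on these indices, feasibility implies $\sum_jp_jL_{t-j,t-j}^2\le\rho^2$. Jensen's inequality gives $\sum_jp_jL_{t-j,t-j}^{-2}\ge\rho^{-2}$. Summing over $t$ proves the lower bound on $N_m$.

Conversely, let $S$ be the lower shift matrix and take

$$L=\frac{c\rho}{\sqrt{\log(2m)}}\Big(\sum_ja_jS^j\Big)^{-1}\sum_{j<\tau}a_jS^j.$$

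This matrix belongs to $\mathcal L_\tau$ and has diagonal $c\rho/\sqrt{\log(2m)}$. Each filtered coordinate of $Lg$ has variance at most $c^2D_{\max}^2/\log(2m)$, so $L$ is feasible for small $c$.

The lower regret bound follows from Theorem 2 and $\omega(N_n)\ge c\,\omega(M)/\sqrt{\log n}$. The upper bound follows from $H_m\le2\ell+\rho\sqrt{2m}$ when $\Gamma\le n$, and from $R_n\le2n$ otherwise. ∎

| Constraint on the bias | Noise level $\rho$ |
|---|---|
| Values bounded by $C_{\max}$ | $C_{\max}$ |
| Increments bounded by $D_{\max}$ | $D_{\max}/\sqrt{\min(\tau,2)}$ |
| Differences of order $\ell$ bounded by $D_{\max}$ | $D_{\max}\big/\big(\sum_{j<\tau}\binom\ell j^2\big)^{1/2}$ |
| Averages of $\ell$ consecutive values bounded by $C_{\max}$ | $C_{\max}\ell/\sqrt{\min(\tau,\ell)}$ |

The first two rows are the cases of Kirschner and Krause. Their noise levels are optimal even against an oblivious adversary, and the extra round of delay in the second case is unnecessary.

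The last row behaves differently. For $C_{\max}=1$ and $\ell=\lfloor\sqrt n\rfloor$, under the conditions of Corollary 1,

$$R_n^*=\tilde\Theta\Big(n\Big/\sqrt{\min(\tau,\sqrt n)}\Big).$$

The same set of bias sequences thus forces nearly linear regret at $\tau=1$, and regret of order $n^{3/4}$ at $\tau=\infty$.

## 6 Conclusion

For any convex bias class as defined in Section 2, and any delay, the best reduction to dueling bandits is as accurate as the worst admissible Gaussian autoregression permits, up to logarithms. Several limitations remain. We have not optimized the logarithmic factors, the estimator uses a net that may be exponentially large, and the class and delay must be known. The regret bounds can also differ polynomially when the kernel has large effective dimension and the class has long memory. We leave that regime open.
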